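\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\rdf}{\ensuremath{\mathrm{RDF}}}
\newcommand{\rdfs}{\ensuremath{\mathrm{RDF}^{\pm}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Cx}{\mathrm{Convex}}
\newcommand{\Cv}{\mathrm{Concave}}
\newcommand{\ep}{\varepsilon}

\title{\large\bf Limits of decision algorithms for fragments of real analysis.\\
Existential quantifiers over differentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory \rdf\ of Cantone and Cincotti is a decidable quantifier-free
theory of $C^1$ functions with comparison, monotonicity, convexity, and
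derivative predicates. We study how much of its decidability survives when
a statement may assert that functions exist. We consider sentences
$\forall\bar x\,\forall\bar f\,(\varphi\to\exists\bar g\,\psi)$ in which
$\psi$ has no negations, and point values of the unknown functions $\bar g$
and of their derivatives are taken at given points and enter only linear
numerical conditions.

For \rdf\ these sentences are decidable, by a Helly-type finiteness
principle. They become undecidable when functions may be added and
subtracted, although this extension is harmless for quantifier-free
formulae. A single unknown function and a fixed conclusion suffice. With
many unknown functions, undecidability needs no numerical variables,
derivatives, or convexity. Without function addition, allowing one negated
atom in $\psi$ also gives undecidability.

\smallskip
\noindent{\bf Key words:} Decision procedures, Undecidability, Elementary
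real analysis, Sandwich theorems.\\
\noindent{\bf MS Classification 2020:} \textbf{03B25}, 03D35, 26A51, 52A35.
\end{abstract}

\section{Introduction}

A proof verifier for real analysis should dispose of routine steps by
itself. For steps about numbers it can call on Tarski's decision method
\cite{Tarski}. For steps about functions more care is needed, since a few
elementary functions already lead to unsolvable problems
\cite{Richardson}.

Decidable quantifier-free languages with variables for continuous
functions were given in \cite{CFOS,CCG}. Cantone and Cincotti \cite{CC}
introduced the theory \rdf, whose functions are continuously
differentiable and can be compared, declared monotone or convex, and
subjected to derivative bounds. They expected that function addition could
be included too. Buriola, Cantone, Cincotti, Omodeo, and Spart\`a confirmed
this \cite{B21,B23}. The same authors discuss higher derivatives and some
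undecidable extensions in \cite{B24}.

As validity tests, these procedures apply to universal statements. Friedman
and Seress \cite{FS} studied quantifier alternation, but over points, in
sentences about a single function. Many routine steps have a third form:
\emph{for all functions with certain properties there are functions with
certain others}. Sandwich theorems are typical. A convex function
\cite{BMN}, or an affine one \cite{NW}, fits between two given functions
exactly when certain three-point inequalities hold. To our knowledge, the
decision problem for statements of this form has not been studied for the
above languages.

\smallskip

In this paper we consider \emph{sandwich sentences}
$\forall\bar x\,\forall\bar f\,(\varphi\to\exists\bar g\,\psi)$. The
hypothesis $\varphi$ is any quantifier-free formula. The conclusion $\psi$
is negation-free, and it is linear in the point values of the unknown
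functions $\bar g$, in the sense of Definition~\ref{def:sand}. We first
show that the decidability theorem of \cite{CC} extends to all sandwich
sentences of \rdf. We then prove three lower bounds which limit further
improvement.
\begin{itemize}
\item With sums and differences of functions, sandwich sentences are
undecidable even with \emph{one} unknown function. The conclusion can be
fixed, and it only states a bound on total variation. With no unknown
function the problem is decidable \cite{B21,B23}, so the number of unknowns
is optimal.
\item With sums and differences and arbitrarily many unknown functions,
undecidability holds for a fixed hypothesis, using only comparisons and
monotonicity on $[0,1]$.
\item In \rdf\ itself, the problem becomes undecidable if the conclusion
may contain one negated atom.
\end{itemize}
Thus the absence of function addition from \rdf, which makes no difference
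to decidability at the quantifier-free level, becomes decisive at the first
existential function quantifier.

\medskip

Section~\ref{sec:lang} defines the sentences under study, and
Section~\ref{sec:norm} brings their conclusions into a normal form.
Section~\ref{sec:algo} proves a finiteness principle and derives the
decision algorithm. The lower bounds occupy Section~\ref{sec:undec}. We end
with some open questions.

\section{Sandwich sentences of the \rdf\ theory}\label{sec:lang}

We recall the language of \cite{CC}, leaving out division, which is
eliminated there. \emph{Numerical variables} range over $\R$ and
\emph{functional variables} over $C^1(\R)$. The constant functions
$\mathbf 0$ and $\mathbf 1$ may stand in place of functional variables.

\begin{definition}
\emph{Numerical terms} are built from $0$, $1$, and numerical variables by
$+,-,\cdot$ and the evaluations $f(t)$ and $D[f](t)$. \emph{Numerical
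atoms} are $t_1=t_2$, $t_1>t_2$, and $t_1\ge t_2$. \emph{Interval atoms}
are $(f=h)_I$, $(f>h)_I$, and the \emph{shape atoms}
\[
(D[f]\bowtie t)_I,\quad \Up(f)_I,\quad \mathrm{Down}(f)_I,\quad
\Cx(f)_I,\quad \Cv(f)_I,
\]
where ${\bowtie}\in\{=,<,\le,>,\ge\}$, together with the strict versions of
the last four. Here $I=[s_1,s_2]$, where $s_1$ is a numerical term or
$-\infty$ and $s_2$ is a numerical term or $+\infty$. In $(f>h)_I$ both ends
must be numerical terms. An \emph{\rdf-formula} is a propositional
combination of atoms.
\end{definition}

The symbol $D$ denotes the derivative, and $\Up$ means nondecreasing. An
interval atom says that its property holds throughout $I$, and it is true
when $I$ is empty.

We write \rdfs\ for the language in which interval atoms may be applied to
sums and differences of functional variables and constants, and hence to
their integer linear combinations. Satisfiability is decidable for
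\rdf-formulae \cite{CC} and for \rdfs-formulae \cite{B21,B23}.

We distinguish a tuple $\bar g$ of functional variables, the
\emph{unknowns}. The other functional variables $\bar f$ and the two
functional constants are \emph{given}.

\begin{definition}\label{def:sand}
A formula is \emph{positive} if it is built from atoms by $\land$ and
$\lor$. It is \emph{linear} if
\begin{enumerate}
\item no unknown occurs in the argument of an evaluation, in an end of an
interval, or in the bound $t$ of an atom $(D[\cdot]\bowtie t)_I$;
\item in no product do both factors contain an unknown.
\end{enumerate}
A \emph{sandwich sentence} of \rdf\ (resp.\ \rdfs) is a sentence
\[
\forall\bar x\,\forall\bar f\,\bigl(\varphi(\bar x,\bar f)\to
\exists\bar g\,\psi(\bar x,\bar f,\bar g)\bigr),
\]
where $\varphi$ and $\psi$ are formulae of that language and $\psi$ is
positive and linear.
\end{definition}

Without unknowns, and with a false atom as $\psi$, such a sentence says
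that $\varphi$ is unsatisfiable. The following examples use the new
quantifier. We omit their universal prefix.

\begin{example}
\emph{A concave function lying below a convex one can be separated from it
by a line:}
\begin{multline*}
\Cv(f_1)_{[a,b]}\land\Cx(f_2)_{[a,b]}\land(f_2>f_1)_{[a,b]}\\
\to\exists g\,\bigl(\Cx(g)_{[a,b]}\land\Cv(g)_{[a,b]}\land
(g>f_1)_{[a,b]}\land(f_2>g)_{[a,b]}\bigr).
\end{multline*}
This is a sandwich sentence of \rdf.
\end{example}

\begin{example}\label{ex:var}
\emph{Under the hypothesis $\varphi$, the total variation of $f$ on $[0,b]$
is at most $c$:}
\[
b>0\land\varphi\;\to\;\exists g\,\bigl(\Up(g+f)_{[0,b]}\land
\Up(g-f)_{[0,b]}\land g(b)-g(0)\le c\bigr).
\]
This is a sandwich sentence of \rdfs. The monotonicity atoms say that
$g'\ge|f'|$, and a primitive of $|f'|$ is $C^1$. So the conclusion is
equivalent to $\int_0^b|f'|\le c$.
\end{example}

\section{The normalization process}\label{sec:norm}

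In this section and the next we work in \rdf. Let $v_1,\dots,v_r$, $r\ge1$,
be numerical terms without unknowns, called \emph{nodes}, whose values
satisfy $v_1<\dots<v_r$. They cut the line into the \emph{pieces}
$(-\infty,v_1]$, $[v_1,v_2]$, \dots, $[v_r,+\infty)$. The \emph{jet} of a
function on a piece is the list of its values and derivatives at the finite
ends of the piece.

\begin{definition}
A \emph{system} assigns a piece $I_i$ to each unknown $g_i$, and is a
conjunction of
\begin{enumerate}
\item[(N1)] linear equations and inequalities in the jets of the unknowns,
whose coefficients and constant terms contain no unknown;
\item[(N2)] for each $i$, a set $\Sigma_i$ of shape atoms about $g_i$ on
$I_i$, whose bounds contain no unknown;
\item[(N3)] \emph{comparisons} $(g_i>g_j)_{I_i}$, where $I_i=I_j$ is
bounded;
\item[(N4)] \emph{obstacles} $(g_i>f)_{I_i}$ or $(f>g_i)_{I_i}$, where $f$
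is given and $I_i$ is bounded.
\end{enumerate}
Its \emph{dimension} is the total number of entries in the jets.
\end{definition}

A $C^1$ function on a piece extends to $\R$. We may therefore regard $g_i$
as a member of $C^1(I_i)$ or of $C^1(\R)$, as convenient.

\begin{lemma}\label{lem:norm}
If $\psi$ is positive and linear, then $\exists\bar g\,\psi$ is equivalent
to a computable finite disjunction of formulae
$\omega\land\exists\bar h\,\chi$. Here $\chi$ is a system in the unknowns
$\bar h$, and $\omega$ is an \rdf-formula without unknowns which implies
that the nodes of $\chi$ increase strictly. If no interval atom of $\psi$
compares an unknown with a given function, by $=$ or by $>$, the systems
have no obstacles.
\end{lemma}

\begin{proof}
By passing to disjunctive normal form, assume that $\psi$ is a conjunction.
Take as nodes $0$, the finite ends of intervals, and the arguments of
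unknowns. Distinguish cases according to their order, identifying equal
nodes, and record the case in $\omega$.

An atom over an empty or one-point interval is true or reduces to a
numerical atom. Every other interval atom is the conjunction of its
restrictions to the pieces that it covers. For (strict) convexity and
concavity this holds because they amount to (strict) monotonicity of the
derivative. Replace each unknown by one unknown per piece, and add linear
equations matching values and derivatives at the nodes.

Now remove each atom $(g=h)_I$ or $(h=g)_I$ with $g$ unknown, by
substituting $h$ for $g$ everywhere. This is legitimate for the jets too,
because $I$ has interior points. Finally move all atoms without unknowns
into $\omega$. By linearity, the remaining numerical atoms have the form
(N1). No step compares an unknown with a given function over an interval
unless some atom of $\psi$ does.
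\end{proof}

\section{The decision algorithm}\label{sec:algo}

An obstacle imposes infinitely many conditions involving an arbitrary
function. We shall show that it is enough to examine boundedly many of them
at a time. The first lemma lets us work with Lipschitz functions and
restore differentiability afterwards.

\begin{lemma}\label{lem:smooth}
Let $a<b$, and let $\mathcal Q\subseteq C^1[a,b]$ be a nonempty compact
convex set whose members have the same jet and satisfy a set $\Sigma$ of
shape atoms on $[a,b]$. Put $J=\{g'(x):g\in\mathcal Q,\ x\in[a,b]\}$, a
compact interval. Let $u$ agree with the members of $\mathcal Q$ at $a$ and
$b$, and let all its difference quotients lie in $J$. Suppose that $u$ is
convex (resp.\ concave) if $\Sigma$ requires strict or non-strict convexity
(resp.\ concavity). Then $u$ is a uniform limit of $C^1$ functions that
have the jet of $\mathcal Q$ and satisfy $\Sigma$.
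\end{lemma}

\begin{proof}
Fix $g\in\mathcal Q$, and let $\sigma$ be the common mean of $u'$ and $g'$.
If $\sigma$ is an end of $J$, then $u'=g'=\sigma$ almost everywhere, so
$u=g$. This includes the case in which $\Sigma$ requires both convexity and
concavity. Assume now that $\sigma$ is interior to $J$.

Let $\mathcal W$ be the convex set of continuous functions $w:[a,b]\to J$
that agree with $g'$ at $a$ and $b$ and are nondecreasing (resp.\
nonincreasing) in the convex (resp.\ concave) case. In those two cases the
ends of $J$ are $g'(a)$ and $g'(b)$. So in every case the $L^1$-closure of
$\mathcal W$ contains $u'$ and the constants $\min J$ and $\max J$. Choose
$w_-,w_+\in\mathcal W$ with means below and above $\sigma$, and choose
$w_n\in\mathcal W$ tending to $u'$ in $L^1$. A convex combination of $w_n$
with $w_-$ or $w_+$ has mean exactly $\sigma$, and the weight of $w_\pm$
tends to $0$.

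Let $u_n$ be the primitive of this combination with $u_n(a)=u(a)$. Then
$u_n\to u$ uniformly. Each $u_n$ has the right jet, obeys the derivative
bounds of $\Sigma$, and satisfies the non-strict versions of its other
atoms. The functions $(1-\frac1n)u_n+\frac1n g$ satisfy the strict versions
too.
\end{proof}

Systems without obstacles are essentially the subject of \cite{CC}. We need
a version with parameters, and include a proof.

\begin{lemma}\label{lem:free}
For a system $\chi$ without obstacles one can compute an \rdf-formula
without unknowns that is equivalent to $\exists\bar g\,\chi$ whenever the
nodes increase strictly.
\end{lemma}

\begin{proof}
The system is solvable if and only if there are jets such that (N1) holds,
the comparisons hold at the ends of their pieces, and each $\Sigma_i$
separately has a solution with the prescribed jet. Indeed, on a bounded
piece Lemma~\ref{lem:smooth}, with $\mathcal Q$ a singleton, moves each
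separate solution arbitrarily close to its chord, and the chords satisfy
the comparisons.

We next show that if $g$ satisfies $\Sigma_i$, then so does a function with
the same jet whose derivative $w$ belongs to a fixed semialgebraic family.
The families below contain the constants, so assume that $g'$ is not
constant.

On $[a,b]$ we use continuous functions with three affine pieces. The mean
$\sigma$ of $g'$ is interior to the range of $g'$. Let $\kappa$ be the sign
of $g'(b)-g'(a)$, and let $w$ interpolate
\[
(a,g'(a)),\quad(a+\ep,m-\kappa\ep),\quad(b-\ep,m+\kappa\ep),\quad(b,g'(b)),
\]
where $m$ is chosen so that $w$ has mean $\sigma$. Then $m\to\sigma$ as
$\ep\to0$, and we take $\ep$ small. On $[a,+\infty)$ we choose a value
$\gamma\ne g'(a)$ of $g'$ and put
$w(x)=\gamma+(g'(a)-\gamma)/(1+x-a)$. The other half-line is symmetric.

In all cases $w$ maps the interior of the piece into the interior of the
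range of $g'$. If $g'$ is monotone, then $w$ is strictly monotone in the
same direction. So $\Sigma_i$ is preserved.

For these families, the shape atoms and the conditions on the jet are
first-order conditions over the real field on finitely many parameters.
Tarski's quantifier elimination \cite{Tarski} removes these parameters and
the jets, the terms without unknowns being treated as free variables.
\end{proof}

We now turn to obstacles. Convex functions are closed under maxima and
concave functions under minima, so a system containing both kinds need not
be closed under either operation. The next lemma overcomes this by building
two extremal tuples and merging them. It extends the convex-envelope
argument of \cite{BMN}.

Fix $a<b$, a finite index set, compact intervals $J_i$, numbers
$\alpha_i,\beta_i,\delta$, a set $E$ of pairs of indices, and two sets
$X,Y$ of indices. Let $\mathcal L$ consist of the tuples $u=(u_i)$ of
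functions on $[a,b]$ such that $u_i(a)=\alpha_i$, $u_i(b)=\beta_i$, all
difference quotients of $u_i$ lie in $J_i$, and $u_i\ge u_j+\delta$ for
$(i,j)\in E$. Put
\[
\mathcal A=\{u\in\mathcal L: u_i\text{ is convex for }i\in X\},\qquad
\mathcal B=\{u\in\mathcal L: u_i\text{ is concave for }i\in Y\}.
\]
An \emph{upper test} is a condition $u_i(x)\le y$ with $i,x,y$ fixed. A
\emph{lower test} is a condition $u_i(x)\ge y$.

\begin{lemma}\label{lem:four}
Let $\mathcal T$ be any set of tests. If each subset of $\mathcal T$ with
at most four elements is satisfied by a member of
$\mathcal A\cap\mathcal B$, then so is $\mathcal T$.
\end{lemma}

\begin{proof}
Operations and inequalities on tuples are understood componentwise. The set
$\mathcal L$ is nonempty, so it contains the tuple $c$ of chords. It is
closed under infima and suprema of nonempty families, and $\mathcal A$ is
closed under such suprema.

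Moreover $\mathcal L$ is closed under taking convex envelopes. The envelope
preserves end values and the inequalities $u_i\ge u_j+\delta$. The envelope
of $u_i$ also lies above the lines $\alpha_i+(x-a)\min J_i$ and
$\beta_i+(x-b)\max J_i$, so by convexity its difference quotients lie in
$J_i$.

For a set $U$ of at most two upper tests from $\mathcal T$, let $G^U$ be
the greatest member of $\mathcal A$ that satisfies $U$. Put
\[
M=\inf_{|U|\le1}G^U,\qquad G=\inf_{|U|\le2}G^U,
\]
and let $V$ be the convex envelope of $M$. All three tuples lie in
$\mathcal L$ and satisfy every upper test of $\mathcal T$. Since
$V\in\mathcal A$, we have $V\le G^U$ for all $U$, and so $V\le G$.
Conversely, let $i\in X$, let $x=\lambda x_1+(1-\lambda)x_2$ with
$0\le\lambda\le1$, and let $|U_1|,|U_2|\le1$. Convexity of
$G_i^{U_1\cup U_2}$ gives
\[
G_i(x)\le G_i^{U_1\cup U_2}(x)\le
\lambda G_i^{U_1}(x_1)+(1-\lambda)G_i^{U_2}(x_2).
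\]
Taking the infimum over $U_1,U_2$, and then over the representations of
$x$, yields $G_i(x)\le V_i(x)$. Thus, for $i\in X$, the function $G_i=V_i$
is convex, and $G_i\le c_i$.

Symmetrically, for a set $U'$ of at most two lower tests from $\mathcal T$,
let $H^{U'}$ be the least member of $\mathcal B$ that satisfies $U'$. Then
$H=\sup_{U'}H^{U'}$ lies in $\mathcal L$ and satisfies all lower tests of
$\mathcal T$. For $i\in Y$ the function $H_i$ is concave, and $H_i\ge c_i$.

A member of $\mathcal A\cap\mathcal B$ satisfying $U\cup U'$ lies between
$H^{U'}$ and $G^U$. Hence $H\le G$. Now put
\[
u=\max\bigl(H,\min(c,G)\bigr)\in\mathcal L .
\]
Since $H\le u\le G$, this tuple satisfies $\mathcal T$. Finally $u_i=G_i$
for $i\in X$ and $u_i=H_i$ for $i\in Y$, so
$u\in\mathcal A\cap\mathcal B$.
\end{proof}

For a system $\chi$ and a finite set $S\subseteq\R$, let $\chi_S$ be the
weaker condition in which each obstacle is imposed only at the points of
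$S$ in its piece. To choose the jets we use Helly's theorem: a family of
compact convex sets in $\R^d$ has a common point if any $d+1$ of them have
one. This is a standard tool for sandwich and selection problems
\cite{NW,FSh}.

\begin{lemma}[Finiteness principle]\label{lem:fin}
Let $\chi$ be a system of dimension $d$, and fix values of the numerical
variables and given functions for which the nodes increase strictly. Then
$\chi$ is solvable if and only if $\chi_S$ is solvable for every $S$ with
$|S|\le4(d+1)$.
\end{lemma}

\begin{proof}
Only sufficiency needs proof, and we may assume that there is an obstacle.
Put $N=4(d+1)$. Let $\mathcal K$ be the convex set of solutions of
(N1)--(N3). Let $W$ be the compact disjoint union of the pieces of the
obstacles, with one copy for each obstacle. If $w\in W$ is the point $x$ of
the obstacle $(g_i>f)_{I_i}$, put $\mu(g,w)=g_i(x)-f(x)$. For an obstacle
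$(f>g_i)_{I_i}$ use the opposite sign. This \emph{margin} is affine in
$g\in\mathcal K$ and continuous in $w$.

By hypothesis the open sets
\[
\{(w_1,\dots,w_N):\mu(g,w_k)>\delta\text{ for all }k\},
\qquad g\in\mathcal K,\ \delta>0,
\]
cover $W^N$. A finite subcover gives a number $\delta>0$ and a polytope
$\mathcal P\subseteq\mathcal K$, the convex hull of finitely many tuples,
such that at any $N$ points of $W$ some member of $\mathcal P$ has margin
at least $\delta$. After decreasing $\delta$, all members of $\mathcal P$
also satisfy $g_i\ge g_j+\delta$ for each comparison in (N3).

Let $\pi:\mathcal P\to\R^d$ list the jets. For $T\subseteq W$ with
$|T|\le4$, the set
\[
C_T=\pi\bigl(\{g\in\mathcal P:\mu(g,w)\ge\delta\text{ for all }w\in T\}\bigr)
\]
is compact and convex. Any $d+1$ of these sets meet, so they have a common
point $p$. Put $\mathcal P^*=\pi^{-1}(p)$.

Consider a bounded piece and the unknowns assigned to it. We apply
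Lemma~\ref{lem:four} with the end values prescribed by $p$, with $E,X,Y$
read from (N2) and (N3), and with
\[
J_i=\{g_i'(x):g\in\mathcal P^*,\ x\in I_i\}.
\]
The tests say that the margins on this piece are at least $\delta$. Members
of $\mathcal P^*$ give members of $\mathcal A\cap\mathcal B$, and by the
choice of $p$ any four tests are satisfied by one of them. We obtain
$u\in\mathcal A\cap\mathcal B$ satisfying all the tests.

Apply Lemma~\ref{lem:smooth} with $\mathcal Q=\{g_i:g\in\mathcal P^*\}$ to
approximate each $u_i$ within $\delta/3$. The approximations have the jets
prescribed by $p$ and satisfy (N2)--(N4). On the unbounded pieces keep the
components of any member of $\mathcal P^*$. The resulting tuple has jets
$p$, so it satisfies (N1) as well.
\end{proof}

\paragraph{Reduction algorithm.}\mbox{}\\
-- {\sf Input}: a positive linear \rdf-formula $\psi(\bar x,\bar f,\bar g)$.\\
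-- {\sf Output}: an \rdf-formula $\theta(\bar x,\bar s,\bar f)$, with new
numerical variables $\bar s$, such that $\exists\bar g\,\psi$ is equivalent
to $\forall\bar s\,\theta$.
\begin{enumerate}
\item \emph{Normalization.} By Lemma~\ref{lem:norm}, write
$\exists\bar g\,\psi$ as
$\bigvee_j(\omega_j\land\exists\bar g_j\,\chi_j)$.
\item \emph{Obstacle removal.} If $\chi_j$ has dimension $d_j$, take a new
tuple $\bar s_j$ of $4(d_j+1)$ numerical variables. Replace each obstacle
$(g>f)_{[a,b]}$ of $\chi_j$ by
\[
\bigwedge_{s\in\bar s_j}\bigl(a>s\ \lor\ s>b\ \lor\ g(s)>f(s)\bigr),
\]
and treat $(f>g)_{[a,b]}$ likewise. Call the result $\chi_j'$. By
Lemma~\ref{lem:fin}, under $\omega_j$ the formula $\exists\bar g_j\,\chi_j$
is equivalent to $\forall\bar s_j\,\exists\bar g_j\,\chi_j'$.
\item \emph{Removal of the unknowns.} The formula $\chi_j'$ is positive and
linear, and its normalization has no obstacles. Lemmas~\ref{lem:norm}
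and~\ref{lem:free} turn $\exists\bar g_j\,\chi_j'$ into an equivalent
\rdf-formula $\theta_j$. Return $\theta=\bigvee_j(\omega_j\land\theta_j)$.
\end{enumerate}

The tuples $\bar s_j$ are disjoint, so their quantifiers can be moved to
the front, and the output is correct. A sandwich sentence with hypothesis
$\varphi$ and conclusion $\psi$ is therefore false exactly when the
\rdf-formula $\varphi\land\neg\theta$ is satisfiable. This can be decided
by \cite{CC}.\footnote{It also follows from Lemmas~\ref{lem:norm}
and~\ref{lem:free}. As in \cite{CC}, replace negated interval atoms by
conditions at new witness points, and name all evaluations by numerical
variables. Then treat every function as an unknown, describing $\mathbf 0$
and $\mathbf 1$ by their derivative and one value. The two lemmas leave a
formula of Tarski's theory.} We have proved:

\begin{theorem}\label{thm:dec}
The truth of sandwich sentences of \rdf\ is decidable.
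\end{theorem}

\section{The undecidable extensions}\label{sec:undec}

Two of our reductions use the negative solution of Hilbert's tenth problem
\cite{Mat}: no algorithm decides whether a polynomial
$P\in\mathbb Z[x_1,\dots,x_k]$ has a zero in positive integers. We assume
that $P$ is not constant.

\subsection{Function addition with one unknown}

A function that moves at nearly full speed inside a strip must turn
regularly, and each turn costs a nearly fixed amount of variation of its
derivative. This lets us count.

\begin{lemma}\label{lem:count}
Let $1\le x\le b$ and $0<\eta<\frac14$. Let $f,h\in C^1[0,b]$ satisfy
$0<f<1$ and $|f'|\le1$, and let $h+f$ and $h-f$ be convex. If
\[
\int_0^b(1-|f'|)<\eta^2\qquad\text{and}\qquad
h'(x-\eta)-h'(\eta)\le2(x-1),
\]
then $|x-n|\le4\eta x$ for some positive integer $n$.
\end{lemma}

\begin{proof}
Put $I=[\eta,x-\eta]$ and $A_\pm=\{t\in I:\pm f'(t)\ge1-\eta\}$. These sets
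are compact and disjoint. So $I$ can be cut into finitely many closed
subintervals, each of which misses $A_+$ or $A_-$. Let $n\ge1$ be the least
possible number of subintervals.

If $n\ge2$, minimality implies that the union of two consecutive
subintervals meets both sets. The subintervals therefore meet $A_+$ and
$A_-$ alternately. In all cases the variation of $f'$ on $I$ is at least
$2(1-\eta)(n-1)$. Since $h'\pm f'$ are nondecreasing, it is at most
$h'(x-\eta)-h'(\eta)\le2(x-1)$. Hence
$n\le x/(1-\eta)\le x+4\eta x$.

On each subinterval there is a sign $s$ such that $sf'>-1+\eta$. There we
have
\[
1-sf'\le\frac2\eta\,(1-|f'|).
\]
This is clear where $sf'\ge0$, and elsewhere $1-|f'|>\eta$. The integral of
$sf'$ over the subinterval is less than $1$, because $0<f<1$. Integrating
and summing gives $x-2\eta<n+2\eta$. Thus $n>x-4\eta x$.
\end{proof}

Given $P$, let $e$ be its degree and $C$ the sum of the absolute values of
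its coefficients. Let $\varphi_P$ be the conjunction of the following
atoms, where all interval atoms refer to $[0,b]$:
\begin{gather*}
P(\bar x)=0,\qquad \eta>0,\qquad 2Ce\,\eta\,(2b)^e<1,\\
(f>\mathbf 0),\quad(\mathbf 1>f),\quad(D[f]\le1),\quad(D[f]\ge-1),\quad
\Cx(h+f),\quad\Cx(h-f),\\
1\le x_i\le b,\qquad D[h](x_i-\eta)-D[h](\eta)\le2(x_i-1)
\qquad(i=1,\dots,k).
\end{gather*}
The conclusion does not depend on $P$:
\begin{equation}\label{eq:var}
\exists g\,\bigl(\Up(g+f)_{[0,b]}\land\Up(g-f)_{[0,b]}\land
g(b)-g(0)\le b-\eta^2\bigr).
\end{equation}

\begin{theorem}\label{thm:one}
The truth of sandwich sentences of \rdfs\ is undecidable. This holds even
when the hypothesis is a conjunction of atoms in two functional variables
and the conclusion is \eqref{eq:var}, which has one unknown.
\end{theorem}

\begin{proof}
We show that the sentence with hypothesis $\varphi_P$ is false exactly when
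$P$ has a zero in positive integers. By Example~\ref{ex:var}, for $b>0$ the
conclusion fails exactly when $\int_0^b(1-|f'|)<\eta^2$.

Suppose that $\varphi_P$ holds and \eqref{eq:var} fails. Since $b\ge1$, we
have $\eta<\frac14$. Lemma~\ref{lem:count} gives positive integers $n_i$
with $|x_i-n_i|\le4\eta b$. Both $\bar x$ and $\bar n$ lie in $[0,2b]^k$,
so
\[
|P(\bar n)|=|P(\bar n)-P(\bar x)|\le Ce(2b)^{e-1}\cdot4\eta b<1 .
\]
As $P(\bar n)$ is an integer, it is zero. (Passing from near-integers to
integers in this way goes back to Richardson \cite{Richardson}.)

Conversely, let $\bar x$ be a zero in positive integers. Put $b=\max x_i$
and choose $\eta>0$ with $2Ce\,\eta(2b)^e<1$. Let $f$ be the convolution of
$t\mapsto\operatorname{dist}(t,2\mathbb Z)$ with a smooth probability
density supported in $[-\ep,\ep]$, where $0<2b\ep<\eta^2$. Then $0<f<1$ and
$|f'|\le1$. Within distance $\ep$ of each integer $f'$ passes monotonically
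from one of the values $\pm1$ to the other, and elsewhere $|f'|=1$. Take
$h$ with $h''=|f''|$. Then $h\pm f$ are convex and, since $\ep<\eta$,
\[
h'(x_i-\eta)-h'(\eta)=2(x_i-1).
\]
So $\varphi_P$ holds, while $\int_0^b(1-|f'|)\le2b\ep<\eta^2$.
\end{proof}

\subsection{Function addition without numerical variables}

The preceding proof uses multiplication of numbers, convexity, and
derivative bounds. With more unknowns, all three can be dispensed with.

We use the undecidability of emptiness for probabilistic automata, due to
Nasu and Honda. In the form given by Rote \cite[Theorem 1]{Rote}, following
Condon and Lipton, it reads as follows. \emph{Given two row-stochastic
$n\times n$ matrices $M_1,M_2$ with entries in $\{0,\frac12,1\}$, it is
undecidable whether some product of them has its $(1,2)$ entry greater than
$\frac12$.} Probabilistic automata were used for an inclusion problem in
discrete time in \cite{FKS}. Here a word must be encoded by continuous
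functions under convex constraints.

Let $\xi\in\R^n$ have second coordinate $-\frac12$ and all others
$\frac12$. Let $K$ be the closed convex hull of the vectors $M\xi$, where
$M$ runs over all products of $M_1,M_2$, including the empty one. Then
$K\subseteq[-\frac12,\frac12]^n$ and $M_aK\subseteq K$ for $a=1,2$. The
first coordinate of $M\xi$ is $\frac12$ minus the $(1,2)$ entry of $M$.
So the following condition is undecidable:
\begin{equation}\label{eq:K}
\text{every vector in $K$ has nonnegative first coordinate.}
\end{equation}

All atoms in this subsection refer to $[0,1]$. There are three given
functional variables $f_0,f_1,f_2$, and we abbreviate
$m_1=f_1+f_2-f_0$ and $m_0=\mathbf 1-m_1$. The hypothesis is
\begin{equation}\label{eq:hyp}
(m_0>\mathbf 0)\land(m_1>\mathbf 0)\land
\bigwedge_{a=0}^2\bigl(\Up(f_a)\land(f_a>\mathbf 0)\bigr).
\end{equation}
One may picture two tanks with contents $m_0$ and $m_1$. The functions
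$f_1,f_2$ are the cumulative flows through two pipes from the first tank to
the second, and $f_0$ is the return flow.

The unknowns are the coordinates $g_{a,q}$ of three $\R^n$-valued functions
$g_0,g_1,g_2$. Abbreviate
\[
Z_0=\xi+g_0-g_1-g_2,\qquad Z_1=M_1g_1+M_2g_2-g_0 .
\]
The conclusion is the conjunction of
\begin{equation}\label{eq:concl}
\Up(f_a\pm g_{a,q}),\quad(f_a\pm g_{a,q}>\mathbf 0),\quad
(m_j\pm Z_{j,q}>\mathbf 0),\quad(Z_{0,1}+m_1>\mathbf 0),
\end{equation}
for both signs and all $a\in\{0,1,2\}$, $j\in\{0,1\}$, $1\le q\le n$. After
doubling, all coefficients are integers, so these are \rdfs-atoms.

\begin{lemma}
The sandwich sentence with hypothesis \eqref{eq:hyp} and conclusion
\eqref{eq:concl} is true if and only if \eqref{eq:K} holds.
\end{lemma}

\begin{proof}
We use the maximum norm, in which $\|M_a\|\le1$.

Assume \eqref{eq:K}, and let $f_0,f_1,f_2$ satisfy \eqref{eq:hyp}. Put
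$c_a=f_a(0)>0$ and $\bar M=(c_1M_1+c_2M_2)/(c_1+c_2)$. The map
$z\mapsto(\xi+c_0\bar Mz)/(1+c_0)$ is a contraction of $K$. Let $z_0(0)$ be
its fixed point and put $z_1(0)=\bar Mz_0(0)$. With these initial values,
solve on $[0,1]$ the linear equations
\[
m_0z_0'=f_0'(z_1-z_0),\qquad
m_1z_1'=f_1'(M_1z_0-z_1)+f_2'(M_2z_0-z_1).
\]
The coefficients $f_a'/m_j$ are continuous and nonnegative. A short Euler
step from $K\times K$ therefore forms convex combinations of points of $K$.
The Euler polygons converge to the solution, so $z_0$ and $z_1$ stay in
$K$. Define the $C^1$ functions
\[
g_0(t)=c_0z_1(0)+\int_0^tf_0'z_1,\qquad
g_a(t)=c_az_0(0)+\int_0^tf_a'z_0\quad(a=1,2).
\]
Then $Z_j=m_jz_j$ for $j=0,1$. Indeed, the two sides agree at $0$ by the
choice of initial values, and their derivatives agree by the differential
equations. The bounds $\|z_j\|\le\frac12$ give the first three groups of
atoms in \eqref{eq:concl}, and \eqref{eq:K} gives the last atom.

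Now assume that \eqref{eq:K} fails. Then the first coordinate of some
$M_{a_\ell}\cdots M_{a_1}\xi$, with $\ell\ge1$, is a negative number
$-\gamma$. Put $t_i=i/(2\ell)$. Choose smooth nondecreasing functions
$F_0,F_1,F_2$ that vanish at $0$ and behave as follows for
$j=1,\dots,\ell$. On $[t_{2j-2},t_{2j-1}]$ the function $F_{a_j}$ rises by
$1$ and the other two are constant. On $[t_{2j-1},t_{2j}]$ the function
$F_0$ rises by $1$ and the other two are constant. For $0<\ep<\frac12$, the
functions $f_a=\ep+(1-2\ep)F_a$ satisfy \eqref{eq:hyp}. Moreover
$m_1(t_i)=\ep$ for even $i$, and $m_0(t_i)=\ep$ for odd $i$.

Suppose that \eqref{eq:concl} has a solution. Then
$\|Z_0(0)-\xi\|\le3\ep$. Also $\|Z_1(t_i)\|\le\ep$ for even $i$, and
$\|Z_0(t_i)\|\le\ep$ for odd $i$. On any interval where $f_a$ is constant,
so is $g_a$. Hence $M_{a_j}Z_0+Z_1$ is constant on $[t_{2j-2},t_{2j-1}]$,
and $Z_0+Z_1$ is constant on $[t_{2j-1},t_{2j}]$. Together these facts give
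\[
\|Z_0(t_{2j})-M_{a_j}Z_0(t_{2j-2})\|\le4\ep .
\]
By induction, $Z_{0,1}(1)+m_1(1)\le-\gamma+(4\ell+4)\ep$. For small $\ep$
this contradicts the last atom of \eqref{eq:concl}.
\end{proof}

The undecidability of \eqref{eq:K} now gives:

\begin{theorem}\label{thm:pure}
The truth of sandwich sentences of \rdfs\ without numerical variables is
undecidable. This holds even when the hypothesis is \eqref{eq:hyp} and the
conclusion is a conjunction of atoms $\Up(F)_{[0,1]}$ and
$(F>\mathbf 0)_{[0,1]}$, where each $F$ is an integer linear combination of
functional variables and $\mathbf 1$.
\end{theorem}

\subsection{One negated atom}

We return to \rdf, where functions cannot be added.

\begin{theorem}\label{thm:neg}
The truth of sentences
$\forall\bar x\,\forall f\,(\varphi\to\exists g_1\exists g_2\,\psi)$ is
undecidable when $\varphi$ is a conjunction of \rdf-atoms and $\psi$ is a
linear conjunction of \rdf-atoms and one negated \rdf-atom.
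\end{theorem}

\begin{proof}
Given $P$, let $\varphi$ say that $f$ is convex on $\R$ and that
\[
f(\pm1)=0,\qquad f(\pm2)=2,\qquad P(x_1,\dots,x_k)=0,\qquad
4\le4x_i\le b,\qquad f(4x_i)=16x_i^2
\]
for $i=1,\dots,k$. Let $\psi$ say that $g_1$ and $g_2$ are both convex and
concave on $\R$, and that
\[
g_2(4)=g_1(0)+16,\qquad g_2(5)=g_1(1)+24,\qquad
(f>g_2)_{[2,b+4]},\qquad\neg(f>g_1)_{[-2,b]} .
\]
Thus $g_1,g_2$ are affine and $g_2(t+4)=g_1(t)+8t+16$ for all $t$. For
convex $f$, the formula $\exists g_1\exists g_2\,\psi$ is equivalent to
\begin{equation}\label{eq:step}
f(t+4)>f(t)+8t+16\quad\text{for some }t\in[-2,b].
\end{equation}
In one direction take a point $t\in[-2,b]$ with $f(t)\le g_1(t)$. In the
other take as $g_2$ the tangent to $f$ at $t+4$, lowered slightly. Put
$r(t)=f(t)-t^2$. The conclusion then fails exactly when $r(t+4)\le r(t)$
throughout $[-2,b]$.

Suppose that $\varphi$ holds and the conclusion fails. By convexity,
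$f\le0$ on $[-1,1]$, and $f(t)\le2(|t|-1)<t^2$ for $1\le|t|\le2$. So $r<0$
on $[-2,2]\setminus\{0\}$. Write $4x_i=t_i+4n_i$ with $-2\le t_i<2$ and
$n_i$ a positive integer. Then $0=r(4x_i)\le r(t_i)$, which forces $t_i=0$.
Hence $P$ has a zero in positive integers.

Conversely, take such a zero and put $b=4\max x_i$. Let $r$ be the
$4$-periodic function that equals $2\max(|t|-1,0)^2-t^2$ on $[-2,2]$. Its
derivative vanishes at $\pm2$, so it is $C^1$, and $r''\ge-2$ piecewise.
Therefore $f(t)=t^2+r(t)$ is convex and satisfies $\varphi$, while
\eqref{eq:step} fails. So the sentence is false exactly when $P$ has a zero
in positive integers.
\end{proof}

The same proof shows that unknowns must be kept out of arguments in
Definition~\ref{def:sand}. Otherwise \eqref{eq:step} could be written as a
positive conclusion, with $g(0)$ in place of $t$.

\section{Conclusions}

The decidability of \rdf\ extends to statements asserting the existence of
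any number of functions, provided that the conclusion is positive and
linear. The reason is that every failure of such a conclusion is witnessed
at boundedly many points. Theorem~\ref{thm:neg} shows that positivity
cannot be dropped. Theorems~\ref{thm:one} and~\ref{thm:pure} show that sums
and differences of functions cannot be admitted, even with a single unknown
or without numerical variables. In particular, no algorithm with the
specification of our reduction algorithm exists for \rdfs.

We do not know whether Theorem~\ref{thm:dec} remains true when values of
unknowns may be multiplied together. We have also not determined the least
number of points needed in Lemma~\ref{lem:fin}, or the least number of
unknowns needed in Theorems~\ref{thm:pure} and~\ref{thm:neg}.

\end{document}
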